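# Cross-validation is asymptotically optimal for multiplicative bias corrected generalized Birnbaum–Saunders kernel estimators of any bounded density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that exact leave-one-out least squares cross-validation optimally tunes generalized Birnbaum–Saunders (GBS) kernel estimators with multiplicative bias correction (MBC). The data are i.i.d. from an arbitrary bounded density on $(0,\infty)$. The kernel generator is power-exponential, which includes the normal case, or Student with more than four degrees of freedom. No smoothness, positivity or moment condition is placed on the density. First, we approximate the cross-validation criterion for general nonlinear estimators under conditions on the effect of deleting one observation. Second, we bound the integrated squared error (ISE) of the MBC-GBS estimators from below, simultaneously for all bandwidths in $(0,1]$. Finally, we let cross-validation choose the bandwidth in $(0,1]$, together with the correction and the generator from a fixed finite list. The ratio of the resulting ISE to the smallest available ISE tends to one in probability.

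*AMS subject classifications:* 62G07, 62G20

*Keywords:* Bandwidth; Cross-validation; Multiplicative bias correction; Generalized Birnbaum–Saunders kernel; Heavy tailed data

## 1. Introduction

Consider independent positive observations $X_1,\dots,X_n$ with a common unknown density $f$. An asymmetric kernel estimator of $f$ has the form
$$\widehat f_h(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\tag{1}$$
where $K_{x,h}$ is a density on $(0,\infty)$ concentrated near $x$ and $h$ is the bandwidth. Examples include the gamma kernels of Chen (2000), the Birnbaum–Saunders kernel of Jin and Kawczak (2003) and the GBS kernels of Marchant, Bertin, Leiva and Saulo (2013).

The MBC techniques of Terrell and Scott (1980) (TS) and Jones, Linton and Nielsen (1995) (JLN) reduce the bias while keeping the estimate nonnegative. Hirukawa (2010) and Hirukawa and Sakudo (2014) carried them over to asymmetric kernels, and Igarashi and Kakizawa (2020) revisited the JLN variance calculation. Zougab and Adjabi (2016) combined them with GBS kernels for heavy tailed data and chose $h$ by unbiased cross-validation (UCV). In their simulations neither correction was uniformly best, and both sometimes lost to (1). They named the UCV bandwidth as a possible cause. This raises the question whether a data-driven MBC estimator really delivers the gain that an ideal bandwidth would give.

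For linear estimators the corresponding question has a classical answer. UCV is due to Rudemo (1982) and Bowman (1984). After the work of Hall (1983), Stone (1984) proved that it is asymptotically optimal for convolution kernel estimators of every bounded density. Marron (1987), Arlot and Lerasle (2016) and Lerasle, Magalhães and Reynaud-Bouret (2016) treat wider linear families, by cross-validation or related penalties. These proofs reduce the criterion to a $U$-statistic of order two, which is not possible for MBC estimators.

Results for general estimators do not settle the question either. The oracle inequalities of van der Vaart, Dudoit and van der Laan (2006) need large validation sets. The stability theory of Bousquet and Elisseeff (2002), Kumar, Lokshtanov, Vassilvitskii and Vattani (2013) and Bayle, Bayle, Janson and Mackey (2020), surveyed by Lei (2025), controls the error of cross-validation for a given stable rule. Here that error must be small relative to the random loss, over a continuum of rules.

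Our aim is to prove Stone's theorem for the MBC-GBS estimators. To our knowledge, no such result was available for either correction. There are three obstacles. First, the JLN estimator divides by a pilot estimate, so observations in sparse regions can have a large influence on dense regions nearby. We rank locations by their local mass and condition on the observations of lower rank. Second, there is no usable bias–variance formula. The usual variance term contains $\int f(x)x^{-1}dx$, which diverges even for a Pareto density with $f(0)>0$. We bound the ISE itself from below, using the homogeneity of the estimators. Third, we must exclude the possibility that a correction removes essentially all the bias of some density. We prove that this never happens for a bounded density.

Section 2 recalls the estimators and Section 3 states the results. Section 4 applies them to heavy tailed densities. The proofs are in Section 5, and Section 6 concludes.

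## 2. A short review on MBC-GBS estimators

### 2.1. GBS kernels

Throughout, the generator $g$ is one of the following:

- power-exponential (PE): $g(t)=\exp(-t^\nu/2)$ with $\nu>0$, where $\nu=1$ is the normal case;
- Student: $g(t)=(1+t/\nu)^{-(\nu+1)/2}$ with $\nu>4$.

Let $Z$ have density $c_g\,g(z^2)$, and write $b=\sqrt h$. The GBS kernel is $K_{x,h}(t)=t^{-1}k_b(\log(t/x))$, where
$$k_b(s)=\frac{c_g}{b}\,g(z^2)\cosh(s/2),\qquad z=\frac2b\sinh(s/2).\tag{2}$$
Thus $k_b$ is the density of $S=2\operatorname{arsinh}(bZ/2)$.

### 2.2. Estimators

Put $u_i(x)=K_{x,h}(X_i)/n$ and $u=\sum_iu_i$. For a fixed $a\in(0,1)$, define $v_i$ and $v$ in the same way with bandwidth $h/a$. The standard, TS and JLN estimators are
$$\widehat f_{GBS}=u,\qquad \widehat f_{TS}=u^{\frac1{1-a}}v^{-\frac a{1-a}},\qquad \widehat f_{JLN}=uR,\quad R(x)=\sum_j\frac{u_j(x)}{u(X_j)}.\tag{3}$$
They are used as they stand, with no trimming or regularization. A *method* is one of these three estimators with a specified generator and, for TS, a specified $a$.

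## 3. UCV for MBC-GBS estimators

We assume throughout that $f\le M<\infty$. The letters $c,C$ denote positive constants, and $\Lambda$ denotes a quantity of the form $C(\log n)^C$. They may change from line to line and depend on $f$ and the methods, but not on $h$ or $x$. The norm of $L^2((0,\infty),dx)$ is $\|\cdot\|$.

### 3.1. The criterion

Let $\Phi=\Phi_b$ be one of the estimators (3). Let $\Phi^{-i}$ be the same expression with $X_i$ deleted and the factor $1/n$ unchanged, and put $\Delta_i\Phi=\Phi-\Phi^{-i}$. By homogeneity, the leave-one-out estimator is $n\Phi^{-i}/(n-1)$. Hence
$$\mathrm{UCV}(h)=\|\Phi\|^2-\frac2{n-1}\sum_i\Phi^{-i}(X_i),\qquad \mathrm{ISE}(h)=\|\Phi-f\|^2.\tag{4}$$
This is the general definition of UCV in Zougab and Adjabi (2016). Their explicit JLN formula (18) does not recompute the pilot after deletion, and our results do not cover that variant. The exact values are
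$$\Phi^{-i}(X_i)=\{u(X_i)-u_i(X_i)\}\sum_{j\ne i}\frac{u_j(X_i)}{u(X_j)-u_i(X_j)},$$
and computing all of them takes $O(n^2)$ operations.

### 3.2. Asymptotic properties

The first theorem is not specific to MBC. Let $\Phi_b(x)$ be any measurable symmetric rule, possibly depending on $n$, that can be computed from samples of sizes $n$, $n-1$ and $n-2$. Suppose that it is square integrable in $x$ and continuously differentiable in $b$, and define UCV by (4). A dot denotes the derivative in $\log b$.

A *block* is an interval $B=[\beta/2,\beta]$ with $\beta\in\{1,\frac12,\frac14,\dots\}$. For each block put
$$x_0=\frac1{n\sqrt\beta},\qquad \Phi^*(x)=\sup_{b\in B}\Big\{|\Phi(x)|+|\dot\Phi(x)|+\sum_i|\Delta_i\Phi(x)|\Big\}.$$
We use the following assumptions, for samples of sizes $n$ and $n-1$.

**A1.** For every block, $\sup_x\mathbb E\Phi^*(x)\le\Lambda$.

**A2.** If $\beta\ge n^{-2}$, then $\mathbb E\sup_{x\ge x_0}\Phi^*(x)\le\Lambda\beta^{-1/2}$.

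**A3.** If $\beta\ge n^{-2}$, there is a nonrandom measurable function $\mathrm{rk}$ on $(0,\infty)$, taking at most $\Lambda$ values, such that for all $b\in B$,
$$\mathbb E\int_{x_0}^\infty\sum_{i:\ \mathrm{rk}(X_i)\ge \mathrm{rk}(x)}\big\{\Delta_i\Phi(x)^2+\Delta_i\dot\Phi(x)^2\big\}f(x)\,dx\le\frac{\Lambda}{n\beta}.$$

When $\mathrm{rk}$ is constant, A3 is a jackknife variance bound of the usual order. In general it ignores the influence of observations that rank below the target $x$.

**Theorem 1.** *Let $f$ be bounded, assume A1–A3, and put $T_n=\|f\|^2-2n^{-1}\sum_if(X_i)$. With probability tending to one, for all $h\in(0,1]$,*
$$|\mathrm{UCV}(h)-\mathrm{ISE}(h)-T_n|\le\Lambda\Big\{\sqrt{\mathrm{ISE}(h)/n}+n^{-1}h^{-1/4}\Big\}.\tag{5}$$

**Proof.** See Section 5.1.

**Proposition 1.** *If $f$ is bounded, every method of Section 2 satisfies A1–A3.*

**Proof.** See Section 5.2.

**Theorem 2.** *For every bounded $f$ and every method of Section 2, there is $\varepsilon>0$ such that, with probability tending to one,*
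$$\mathrm{ISE}(h)\ge\max\Big\{\frac1{\Lambda n\sqrt h},\ n^{-1+\varepsilon}\Big\}\qquad\text{for all }h\in(0,1].$$

**Proof.** See Section 5.3.

### 3.3. Choice of bandwidth, correction and generator

Fix a finite list $\mathcal M$ of methods of Section 2, and put $\Theta=\mathcal M\times(0,1]$. Let $\widehat\theta$ minimize UCV over $\Theta$, exactly or up to an error $1/n$.

**Theorem 3.** *For every bounded density $f$ on $(0,\infty)$ there are $C,\varepsilon>0$ such that, with probability tending to one:*

(i) *the selected estimator satisfies*
$$\|\widehat f_{\widehat\theta}-f\|\le\inf_{\theta\in\Theta}\|\widehat f_\theta-f\|+\frac{(\log n)^C}{\sqrt n};$$

(ii) *it is asymptotically optimal, and more precisely*
$$\frac{\mathrm{ISE}(\widehat\theta)}{\inf_{\theta\in\Theta}\mathrm{ISE}(\theta)}\le1+n^{-\varepsilon}.$$

**Proof.** See Section 5.4.

The infimum is the loss of an oracle who knows $f$ and sees the same sample. If $\mathcal M$ contains the standard GBS estimator, then offering the corrections to UCV costs nothing to first order, even for densities where they do not help.

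## 4. Application to heavy tailed densities

Theorem 3 turns a rate at an ideal bandwidth into a rate for the data-driven estimator.

**Corollary 1.** *Let $f$ be bounded, and let $\phi(y)=f(e^y)$ have four continuous derivatives with $|\phi^{(j)}|\le C\phi$ for $j\le4$. Suppose that $\mathcal M$ contains a TS method with a PE generator. Then*
$$\mathrm{ISE}(\widehat\theta)=O_P\{(\log n/n)^{8/9}\}.$$
*If $\mathbb E(1/X_1)<\infty$, the logarithm can be removed.*

**Proof.** See Section 5.5.

Zougab and Adjabi (2016) used the PE generator with $\nu=2$ and the Student generator with $\nu=5$. Theorem 3 covers all six of their estimators. Corollary 1 gives the rate $n^{-8/9}$ for their Burr density $3x^2/(1+x^3)^2$, and $(\log n/n)^{8/9}$ for their Pareto density $(1+x)^{-2}$. Their third density behaves like $x^{-1/2}$ at the origin. It lies outside our results, and every square integrable estimate of it has infinite ISE.

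## 5. Proofs

Let $n$ be large and put $\ell=\log n$. Write $P$ for the law of $X_1$, $P_n$ for the empirical measure, and $\|\phi\|_P^2=P\phi^2$.

We use Bernstein's inequality and the Efron–Stein inequality $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$, where $Y_i$ is any variable not depending on the $i$th observation; see Boucheron, Lugosi and Massart (2013).

A bound holds *with high probability* (w.h.p.) if, for each $C$, a suitable choice of $\Lambda$ makes its failure probability $O(\ell^{-C})$. By Markov's inequality, a nonnegative variable is w.h.p. at most $\Lambda$ times its mean. We may intersect polylogarithmically many such events, in particular over the $O(\ell)$ blocks with $\beta\ge n^{-2}$.

### 5.1. Proof of Theorem 1

The first lemma is a form of the variance bounds of Kumar et al. (2013) and Bayle et al. (2020).

**Lemma 1.** *Let $Y_1,\dots,Y_N$ be i.i.d. with law $Q$. Let the functions $A^{-i}$ and $A^{-ij}$ be computed by a symmetric rule after deleting the indicated observations. Put $m=\mathbb EA^{-i}$ and $\Sigma=\mathbb E\sum_{i\ne j}Q(A^{-i}-A^{-ij})^2$. Then*
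$$\mathbb E\sum_iQ(A^{-i}-m)^2\le\Sigma,\qquad \mathbb E\Big\{\sum_i(\delta_{Y_i}-Q)(A^{-i}-m)\Big\}^2\le2\Sigma.$$

**Proof.** The first bound is the Efron–Stein inequality. Let $G_i=(\delta_{Y_i}-Q)(A^{-i}-m)$, so that $\sum_i\mathbb EG_i^2\le\Sigma$. Define $G_{ij}$ in the same way from $A^{-ij}$. Both $G_i$ and $G_{ij}$ have mean zero in $Y_i$, and $G_{ij}$ does not depend on $Y_j$. Hence, for $i\ne j$,
$$\mathbb EG_iG_j=\mathbb E(G_i-G_{ij})(G_j-G_{ji})\le\mathbb EQ(A^{-i}-A^{-ij})^2.$$
Summing gives the second bound. □

For a Hilbert space valued function of $b$ we shall use the elementary inequality
$$\sup_{b\in B}|Y_b|^2\le C\int_B(|Y_b|^2+|\dot Y_b|^2)\,\frac{db}b.\tag{6}$$

**Lemma 2.** *Fix a block with $\beta\ge n^{-2}$ and a Borel set $V$. Let the rule $A_b$ and the nonrandom function $\varphi$ vanish outside $V$, with $|\varphi|\le M$. Define $A^*$ like $\Phi^*$. Suppose that, for sample sizes $n$ and $n-1$ and all $b\in B$,*
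$$\mathbb E\sup_xA^*(x)\le\Lambda\beta^{-1/2},\qquad \mathbb E\sum_{i:X_i\in V}\big(\|\Delta_iA\|_P^2+\|\Delta_i\dot A\|_P^2\big)\le\frac\Lambda{n\beta}.$$
*Then w.h.p., for all $b\in B$,*
$$\Big|\frac1n\sum_i(A^{-i}-\varphi)(X_i)-P(A-\varphi)\Big|\le\Lambda\Big\{\frac{\|A-\varphi\|_P}{\sqrt n}+\frac1{n\sqrt\beta}\Big\}.\tag{7}$$

**Proof.** Let $p=P(V)$. If $np<\ell^2$, the supremum of the left side has mean at most $p\Lambda\beta^{-1/2}$, which suffices. Assume therefore that $np\ge\ell^2$.

Put $I=\{i:X_i\in V\}$ and $N=|I|$. By Bernstein's inequality, w.h.p. $|N-np|\le\ell\sqrt{np}/2\le np/2$. Let $\mathcal F$ be generated by $I$ and the observations outside $V$. Given $\mathcal F$, the other observations are i.i.d. with law $Q=P(\cdot\mid V)$. Put $m=\mathbb E(A^{-i}\mid\mathcal F)$, which is the same for all $i\in I$, and put $m=0$ if $N=0$.

The expression inside the absolute value in (7) is the sum of
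$$D_1=\frac1n\sum_{i\in I}(\delta_{X_i}-Q)(A^{-i}-m),\qquad D_2=\frac1n\sum_{i\in I}(\delta_{X_i}-Q)(m-\varphi),$$
$$D_3=-\frac1n\sum_{i\in I}Q\Delta_iA,\qquad D_4=\Big(\frac N{np}-1\Big)P(A-\varphi).$$
We have $|D_3|\le n^{-1}\sup A^*$. Since $|P(A-\varphi)|\le\sqrt p\,\|A-\varphi\|_P$, the term $D_4$ also obeys (7).

Apply Lemma 1 given $\mathcal F$. Because $X_i$ is independent of the remaining sample, the conditional quantity $\Sigma$ has mean at most
$$np\cdot\frac1p\cdot\frac\Lambda{n\beta}=\frac\Lambda\beta.$$
It follows that $\mathbb ED_1^2\le\Lambda/(n^2\beta)$ and
$$\mathbb E\,N\|A-m\|_P^2\le2\,\mathbb E\sum_{i\in I}\big(\|\Delta_iA\|_P^2+\|A^{-i}-m\|_P^2\big)\le np\,\frac{\Lambda}{n\beta}.$$
The same bounds hold for the derivatives, which pass through the expectations by domination. By (6), w.h.p.
$$\sup_b|D_1|\le\frac\Lambda{n\sqrt\beta},\qquad \sup_b\|A-m\|_P^2\le\frac\Lambda{n\beta}.$$

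It remains to bound $D_2$. The variable $N\sup_{x,b}(|m|+|\dot m|)$ has mean at most $np\Lambda\beta^{-1/2}$, so w.h.p. $|m|+|\dot m|\le\Lambda\beta^{-1/2}$. Apply Bernstein's inequality given $\mathcal F$ at $n$ equally spaced values of $\log b$. Between adjacent values, $m$ changes by at most $\Lambda/(n\sqrt\beta)$. Thus w.h.p., throughout $B$,
$$|D_2|\le\Lambda\{n^{-1/2}\|m-\varphi\|_P+n^{-1}\beta^{-1/2}\}.$$
Finally, $\|m-\varphi\|_P\le\|A-\varphi\|_P+\|A-m\|_P$. □

To prove Theorem 1, note that
$$\mathrm{UCV}-\mathrm{ISE}-T_n=-2\Big\{\frac1n\sum_i(\Phi^{-i}-f)(X_i)-P(\Phi-f)\Big\}-\frac2{n(n-1)}\sum_i\Phi^{-i}(X_i).$$
Let $\beta\ge n^{-2}$. By A1, the supremum over $B$ of the last term has mean at most $\Lambda/n$. The part of the braces coming from $(0,x_0)$ has a supremum with mean at most $\Lambda x_0$.

For each value $l$ of $\mathrm{rk}$, apply Lemma 2 with $V=\{\mathrm{rk}\ge l\}$. Take $A$ and $\varphi$ to be the restrictions of $\Phi$ and $f$ to $\{\mathrm{rk}=l\}\cap[x_0,\infty)$. The hypotheses follow from A2 and A3, and $\|A-\varphi\|_P^2\le M\,\mathrm{ISE}$. Summing over $l$ gives (5) on these blocks.

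If $\beta<n^{-2}$, the supremum over $B$ of the left side of (5) has mean at most $\Lambda$, by A1. It exceeds $\ell\Lambda/(n\sqrt\beta)$ with probability at most $n\sqrt\beta/\ell$. These probabilities sum to $O(1/\ell)$. □

### 5.2. Proof of Proposition 1

#### 5.2.1. Kernel bounds

Fix a block. Put $s_i=\log(X_i/x)$ and
$$\kappa(s)=\frac1\beta\Big(1+\frac{|s|}\beta\Big)^{-3},\qquad q_i(x)=\frac{\kappa(s_i)}{n\max(x,X_i)},\qquad U=\sum_iq_i,\qquad \bar U=\mathbb EU.$$
Since $\int\kappa=1$, we have, for $d\ge0$ and real $t$,
$$\begin{gathered}q_i\le\frac1{n\beta x},\qquad \int q_i\,dx\le\frac1n,\qquad \mathbb E\sum_{|s_i|\ge d\beta}q_i\le\frac M{(1+d)^2},\\ q_i(xe^t)\le e^{|t|}(1+|t|/\beta)^3q_i(x).\end{gathered}\tag{8}$$
In particular $\bar U\le M$ and $\operatorname{Var}U\le M/(n\beta x)$.

Divide the logarithmic axis into *coarse cells* of length $\beta$ and, separately, into *fine cells* of length $\beta/\ell$. For $b\in B$ the following hold.

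- (K1) $u_i+|\dot u_i|+v_i+|\dot v_i|\le Cq_i$.
- (K2) $u_i(x)\ge c/(n\beta x)$ if $|s_i|\le\beta$.
- (K3) $|\dot u_i|\le C\ell u_i+n^{-2}q_i$.
- (K4) $u_i\le Cu_j+n^{-2}q_i$ if $X_i$ and $X_j$ share a fine cell.

Bound (K2) is immediate from (2). For the others we use
$$|z|\ge|s|/b,\qquad \cosh(s/2)\le e^{|s|/2}\le1+b|z|,\qquad |dz/ds|\le b^{-1}+|z|.$$

In the Student case, $e^{|s|}k_b(s)$ is at most $Cb^{-1}(1+|s|/b)^{-\nu-1}$ for $|s|\le1$, and at most $Cb^\nu e^{-(\nu-2)|s|/2}$ otherwise. It is therefore at most $C\kappa(s)$. Also, $\log k_b$ has derivative $O(1)$ in $\log b$ and $O(1/\beta)$ in $s$. The three bounds follow.

In the PE case put $\zeta=|z|^{2\nu}$, with value $\zeta_i$ at $s_i$. Then
$$\dot u_i=(\nu\zeta_i-1)u_i,\qquad (1+\zeta_i)u_i\le Ce^{-\zeta_i/4}q_i.$$
This gives (K1) and (K3), and also (K4) when $\zeta_i>9\ell$. The function $\log\max(1,\zeta)$ is $C/\beta$-Lipschitz in $s$. So if $\zeta_i\le9\ell$, then $\zeta_j\le\zeta_i+C$ within the fine cell, and (K4) holds again. For both generators $v_i$ is treated like $u_i$.

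#### 5.2.2. The TS estimator

Put $\alpha=a/(1-a)$. Let $u_\tau$ and $v_\tau$ be the sums $u$ and $v$ with the $i$th term multiplied by $\tau\in(0,1]$. Since $g$ decreases, $\varrho_\tau=u_\tau/v_\tau\le a^{-1/2}$. We have
$$\Delta_i\Phi=\int_0^1\{(1+\alpha)\varrho_\tau^\alpha u_i-\alpha\varrho_\tau^{1+\alpha}v_i\}\,d\tau.\tag{9}$$
We claim that
$$\varrho_\tau^\alpha\big(|\dot u_\tau|/u_\tau+|\dot v_\tau|/v_\tau\big)\le C\log(n/\tau).$$
In the Student case the left side is bounded. In the PE case put $\zeta_*=\min_j\zeta_j$. Both $nbxu_j$ and $nbxv_j$ lie between $ce^{-\zeta_j}$ and $Ce^{-c\zeta_j}$. Hence, for large $C_1$, the indices with $\zeta_j>C_1\{\zeta_*+\log(n/\tau)\}$ contribute at most $Cu_\tau$ to $|\dot u_\tau|$ and at most $Cv_\tau$ to $|\dot v_\tau|$. Both logarithmic derivatives are thus $O\{\zeta_*+\log(n/\tau)\}$. Moreover $\varrho_\tau\le\max_ju_j/v_j\le Ce^{-c\zeta_*}$, which proves the claim.

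From (9) and (K1) we obtain
$$\Phi+|\dot\Phi|\le CU,\qquad |\Delta_i\Phi|\le Cq_i,\qquad |\Delta_i\dot\Phi|\le C\ell q_i.\tag{10}$$
The standard estimator satisfies (10) by (K1).

#### 5.2.3. The JLN estimator

Let $\bar N_j$ and $N_j$ count the observations in the coarse and fine cells of $X_j$. Put
$$r_j(x)=\frac{u_j(x)}{u(X_j)},\qquad \pi_{ji}=\frac{u_i(X_j)}{u(X_j)},\qquad \sigma_{ji}=\frac{\pi_{ji}}{1-\pi_{ji}}\quad(i\ne j).$$
Then $R=\sum_jr_j$ and $\sum_i\pi_{ji}=1$.

By (K2), $u(X_j)\ge c\max(\bar N_j,N_j)/(n\beta X_j)$ and $q_i(X_j)\le Cu_j(X_j)$. So (K3) gives $|\dot u(X_j)|\le C\ell u(X_j)$, and
$$r_j+\ell^{-1}|\dot r_j|\le\frac{C\beta\kappa(s_j)}{\max(\bar N_j,N_j)}.$$
We sum over coarse cells, as in the covering argument of Devroye and Wagner (1980). For $d\ge1$ this gives
$$R\le C,\qquad \sum_j|\dot r_j|\le C\ell,\qquad \sum_{|s_j|>d\beta}r_j\le Cd^{-2}.\tag{11}$$

Next, $\pi_{ji}\le C\pi_{jj}$, so $1-\pi_{ji}\ge c$ for $i\ne j$. Summing (K4) over the fine cell of $X_i$, and using (K3), we get
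$$\pi_{ji}\le C/N_i,\qquad \sigma_{ji}\le C\pi_{ji},\qquad |\dot\sigma_{ji}|\le C\ell\pi_{ji}+Cn^{-2}.$$
Direct subtraction shows that
$$\Delta_i\Phi=u_iR^{-i}+u\,\Delta_iR,\qquad \Delta_iR=r_i-\sum_{j\ne i}r_j\sigma_{ji}.\tag{12}$$
Hence $e_i=|\Delta_iR|+\ell^{-1}|\Delta_i\dot R|$ satisfies
$$\sum_ie_i\le C,\qquad e_i\le\frac C{N_i},\qquad |\Delta_i\Phi|+\ell^{-1}|\Delta_i\dot\Phi|\le C(q_i+Ue_i).\tag{13}$$

#### 5.2.4. Verification of A1–A3

By (10), (11) and (13), all three estimators satisfy
$$\Phi+\sum_i|\Delta_i\Phi|\le CU,\qquad \Phi^*\le C\ell U.\tag{14}$$
This proves A1.

Let $W=\sup_I\{nP_n(I)-2nP(I)\}$, the supremum being over intervals. Bernstein's inequality, applied to the $O(n^2)$ intervals whose endpoints are quantiles of orders $k/n$, gives $\mathbb EW\le C\ell$. As a function of $X_i$, $nq_i(x)$ is unimodal with maximum $1/(\beta x)$. Integrating over its level sets gives $U(x)\le2M+W/(n\beta x)$. This proves A2.

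For A3, let $\lambda(x)$ be one plus $n$ times the probability of the fine cell of $x$. Outside an event of probability $n^{-10}$, we have $N_i\ge\lambda(X_i)/(C\ell^2)$ for all $i$. This is trivial for cells with $\lambda\le\ell^2$, and follows from Bernstein's inequality for the at most $n$ other cells. On the exceptional event we use $U\le1/(\beta x)$.

Now (8), (10) and (13) give, for $\beta\ge n^{-2}$, $x\ge1/n$ and $\lambda_0>0$,
$$\mathbb E\sum_{i:\lambda(X_i)\ge\lambda_0}\big\{\Delta_i\Phi(x)^2+\Delta_i\dot\Phi(x)^2\big\}\le\Lambda\Big\{\frac1{n\beta x}+\frac{\bar U(x)^2}{\lambda_0}\Big\}.\tag{15}$$
Take $\mathrm{rk}=\lfloor\log_2\lambda\rfloor$, which has $O(\ell)$ values, and apply (15) with $\lambda_0=\lambda(x)/2$. For the first term, $\int_{x_0}^\infty f(x)x^{-1}dx\le C\ell$. For the second, $f/\lambda$ has integral at most $1/n$ over each fine cell, and $\bar U$ varies by a bounded factor there. Therefore
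$$\int_{x_0}^\infty\frac{\bar U^2f}{\lambda}\,dx\le\frac{C\ell}{n\beta}\int_{x_0/e}^\infty\bar U^2\,\frac{dx}x\le\frac{C\ell^2}{n\beta},$$
because $\bar U\le M$ and $\int\bar U\,dx\le1$. This proves A3. □

### 5.3. Proof of Theorem 2

Choose a compact interval $\mathcal I\subset(0,\infty)$ and $c_1>0$ such that $G_0=\{x\in\mathcal I:f(x)\ge c_1\}$ has positive Lebesgue measure $|G_0|$.

Sections 5.3.1–5.3.3 show that $\mathrm{ISE}\ge1/(\Lambda nb)$ for $b\le n^{-\varepsilon_0}$, whatever the fixed $\varepsilon_0>0$. Section 5.3.4 finds $\varepsilon_0\in(0,1/2)$ such that $\mathrm{ISE}>n^{-1/2}$ for $b>n^{-\varepsilon_0}$. Together these prove the theorem with $\varepsilon=\varepsilon_0/2$.

#### 5.3.1. The range $n\beta\le1/\ell$

Call $X_i\in\mathcal I$ *isolated* if
$$\sum_{j\ne i}\{1+n\ell|\log(X_j/X_i)|\}^{-3}<1/27.$$
Given $X_i\in\mathcal I$, this sum has mean $O(1/\ell)$. So with probability tending to one there are at least $cn$ isolated observations.

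Their logarithmic neighborhoods of radius $\beta$ are disjoint. On the neighborhood of $X_i$ we have $U\le C/(n\beta)$ and $u_i\ge c/(n\beta)$, hence $u/v\ge c$ and $R\ge r_i\ge c$. Thus $\Phi\ge c/(n\beta)$ there. It follows that $\|\Phi\|^2\ge c/(n\beta)$, and
$$\mathrm{ISE}\ge\tfrac12\|\Phi\|^2-M\ge c/(n\beta)$$
simultaneously for all blocks in this range.

#### 5.3.2. The range $1/\ell<n\beta<\log\ell$

With $C$ as in (14), put $Y=\int_{G_0}(c_1-CU)_+\,dx$. Then $Y^2\le|G_0|\,\mathrm{ISE}$ throughout the block.

Fix a large constant $d$. For $x\in G_0$, the probability that no observation has $|s_i|<d\beta$ is at least $e^{-Cdn\beta}\ge1/\Lambda$. Given this event, $U(x)$ has mean at most $2M(1+d)^{-2}$. Hence $\mathbb EY\ge1/\Lambda$.

Deleting one observation changes $Y$ by at most $C/n$, so $\operatorname{Var}Y\le C/n$. Chebyshev's inequality gives $\mathrm{ISE}\ge1/\Lambda$ on all these blocks, with probability tending to one.

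#### 5.3.3. The range $n\beta\ge\log\ell$, $\beta\le2n^{-\varepsilon_0}$

We need a local version of Euler's identity for homogeneous functions.

**Lemma 3.** *Let $x\in\mathcal I$, and let $d\ge1$ be an integer with $d\beta\le1\le n\beta$. Suppose that $U(x)\le2M$, and that each interval $[xe^{k\beta},xe^{(k+1)\beta}]$, $-d\le k<d$, contains at least $c_1nx\beta/4$ observations. Then, for every index set $J$ and all $b\in B$,*
$$\Big|\Phi(x)-\sum_{i\notin J}\Delta_i\Phi(x)\Big|\le C_2\Big\{d^{-2}+(n\beta)^{-c}+d^3\sum_{i\in J}q_i(x)\Big\},$$
*where $C_2$ and $c$ do not depend on $d$.*

**Proof.** The standard estimator is immediate. For TS, replacing $\varrho_\tau$ by $\varrho_1$ in (9) and summing over $i$ gives exactly $\Phi$. Moreover $|\varrho_\tau-\varrho_1|\le Cv_i/v$. With $\alpha'=\min(1,\alpha)$, we get
$$\Big|\Phi-\sum_i\Delta_i\Phi\Big|\le C\sum_iv_i(v_i/v)^{\alpha'}\le C(n\beta)^{-\alpha'}.$$
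The terms in $J$ are bounded by (10).

For JLN, (12) gives
$$\sum_i\Delta_i\Phi-\Phi=-\sum_iu_i\Delta_iR+u\sum_jr_j\Big(\pi_{jj}-\sum_{i\ne j}\pi_{ji}\sigma_{ji}\Big).$$
The first sum is $O\{1/(n\beta)\}$, and the parenthesis is $O(\pi_{jj})$. Also
$$\sum_{i\in J}|\Delta_i\Phi|\le C\sum_{i\in J}(q_i+r_i)+C\sum_jr_j\sum_{i\in J}\pi_{ji}.$$
In both displays, the terms containing an $r_j$ with $|s_j|>d\beta$ contribute $O(d^{-2})$, by (11). If $|s_j|\le d\beta$, then $u(X_j)\ge c$ by (K2). For such $j$, (8) gives $\pi_{jj}\le C/(n\beta)$, $r_j\le Cq_j(x)$ and $\pi_{ji}\le Cd^3q_i(x)$. The lemma follows. □

We now show that the estimator must follow the noise in a histogram of the data. The argument is in the spirit of covariance penalties (Efron, 2004).

Fix $d$ with $3C_2d^{-2}\le c_1/4$. Cut $\mathcal I$ into bins of equal length $w\in[C_3\beta,2C_3\beta]$, and let $I(x)$ be the bin of $x$. Let $V$ consist of the points of $\mathcal I$ whose fine cell has probability at least $\beta/\ell^2$. Then $P(\mathcal I\setminus V)\le C/\ell$. Put $J(x)=\{i:X_i\notin I(x)\cap V\}$. By (8),
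$$\int_{\mathcal I}\mathbb E\sum_{i\in J(x)}q_i(x)\,dx\le C/\ell+C/C_3.$$
Let $G$ be the set of $x\in G_0$ at which this integrand is at most $d^{-5}$ and each of the $2d$ intervals of Lemma 3 has probability at least $c_1x\beta/2$. For a large constant $C_3$, Markov's inequality and the Lebesgue differentiation theorem give $|G|\ge|G_0|/2$.

Let $x\in G$. By Chebyshev's inequality, the hypotheses of Lemma 3 and the bound $\sum_{J(x)}q_i\le2d^{-5}$ hold outside an event $\Omega_x$ of probability $C/(n\beta)$. On $\Omega_x$ we use (14), noting that
$$\mathbb E\int_GU1_{\Omega_x}\,dx\le C(n\beta)^{-1/2}.$$
These means sum to $o(1)$ over the present blocks. Thus, with probability tending to one, throughout the range,
$$\int_G\sum_{i\notin J(x)}\Delta_i\Phi(x)\,dx\ge\int_G\Phi\,dx-c_1|G|/2.\tag{16}$$
If $\mathrm{ISE}>c_1^2|G|/16$, there is nothing to prove. Otherwise the right side of (16) is at least $c_1|G|/4$.

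Define
$$\Pi\phi(t)=\frac{1_V(t)}w\int_{I(t)\cap G}\phi\,dx,\qquad \xi(x)=\frac{1_G(x)}w(P_n-P)(I(x)\cap V).$$
Then $(P_n-P)\Pi\phi=\int\xi\phi\,dx$, $\|\Pi\phi\|_P^2\le M\int_G\phi^2dx$ and $\mathbb E\|\xi\|^2\le1/(nw)$. Lemma 2 applies to $A=\Pi\Phi$ and $\varphi=\Pi f$, by A2 and by (15) with $\lambda_0=n\beta/\ell^2$. It gives
$$\int\xi(\Phi-f)\,dx\ge\frac1n\sum_i\Pi\Delta_i\Phi(X_i)-\Lambda\Big\{\sqrt{\frac{\mathrm{ISE}}n}+\frac1{n\sqrt\beta}\Big\}.$$
The first term on the right is the left side of (16) divided by $nw$. By the Cauchy–Schwarz inequality,
$$\frac c{n\beta}\le\Lambda\sqrt{\frac{\mathrm{ISE}}{n\beta}}+\frac\Lambda{n\sqrt\beta}.$$
Since $\Lambda\sqrt\beta\to0$, we conclude that $\mathrm{ISE}\ge1/(\Lambda n\beta)$.

#### 5.3.4. Large bandwidths

We show that, with probability tending to one, any $b\in[1/n,1]$ with $\|\Phi-f\|\le n^{-1/4}$ satisfies $b\le n^{-\varepsilon_0}$. Consider such a $b$.

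In this subsection all functions are regarded as functions of $y=\log x$, and unmarked integrals are with respect to $dy$. Let $K$ be convolution with $k_b$, and put
$$\mu=\frac1n\sum_iX_i^{-1}\delta_{\log X_i}.$$
Then $\mathbb E\mu=f\,dy$ and $u=K\mu$. Write $\bar u=Kf$. The variable $S$ of Section 2.1 satisfies
$$|S|\le b|Z|,\qquad e^{|S|}\le(1+|Z|)^2,\qquad \cosh S=1+hZ^2/2.$$
Choose $\gamma_0\in(0,1/4]$ with $\mathbb E|Z|^{4+6\gamma_0}<\infty$. A constant $\gamma\in(0,\gamma_0]$ will be fixed below. Call a quantity *small* if it is $O(b^{-C}n^{-c})$, with constants that may depend on $\gamma$. Write $\approx$ for equality up to a small quantity. It suffices to show that $b^4$ is small.

*Step 1: approximations.* Put $\delta=n^{-\gamma/10}$ and $|\chi|_*=\sup|\chi|+\sup_t\int_t^{t+1}|\chi'|$. With probability tending to one, for all such $b$ and all locally absolutely continuous $\chi$,
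$$\int e^{\gamma y}|\Phi-f|\le\delta,\qquad \Big|\int e^{\gamma y}\chi\,(d\mu-f\,dy)\Big|\le\delta|\chi|_*.\tag{17}$$
Indeed, on $y<-\ell/8$ the integrals of $e^{\gamma y}$ against $\mu$, $f\,dy$ and $U\,dy$ are at most $\Lambda n^{-\gamma/8}$, by Markov's inequality. On $y\ge-\ell/8$ the first integral is $O(n^{-3/16})$, by the Cauchy–Schwarz inequality. The second is $P_n-P$ applied to a function of total variation $O(n^{1/8}|\chi|_*)$, and the Kolmogorov distance between $P_n$ and $P$ is $O_P(n^{-1/2})$.

*Step 2: the standard and TS estimators.* We have
$$\int e^{\gamma y}u=m(h)\int e^{\gamma y}d\mu,\qquad m(h)=\mathbb E\cosh(\gamma S).$$
The quantity $\cosh\gamma s$ is an increasing concave function of $\cosh s$, because $\sinh\gamma s/\sinh s$ decreases for $s>0$. So $m$ is increasing and concave, with $m(0)=1$. Writing $t=m(h)-1$, we get $t\ge ch$ and $m(h/a)\le1+t/a$.

For TS, $u=\Phi^{1-a}v^a$. Hölder's inequality then gives
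$$\int e^{\gamma y}\Phi\ge\Big\{\frac{1+t}{(1+t/a)^a}\Big\}^{\frac1{1-a}}\int e^{\gamma y}d\mu\ge(1+ch^2)\int e^{\gamma y}d\mu.$$
The final bound also holds for $\Phi=u$. By (17), $h^2=b^4$ is small.

*Step 3: an identity for the JLN estimator.* Let $r$ be the measure $\mu/u$, so that $R=Kr$. By (K2), $r$ gives mass at most $C\beta$ to each coarse cell.

Put $\psi(y)=1/\cosh(\gamma y)$. Below, $C_*$ denotes constants that do not depend on $\gamma$. We have $\int\psi=\pi/\gamma$, $\psi(y+s)\le e^{\gamma|s|}\psi(y)$ and
$$|\psi(y+s)-\psi(y)|\le\gamma|s|e^{\gamma|s|}\psi(y),\qquad |K\psi-\psi|\le C_*\gamma^2b^2\psi.\tag{18}$$
From (2), $\int e^{\gamma|s|}|k_b'(s)|\,ds\le C/b$. So (17) gives $e^{\gamma y}|u-\bar u|\le C\delta/b$ for all $y$. Splitting again at $-\ell/8$, we find
$$\int\psi|u-\bar u|\,(dy+dr)\le C\ell\delta/b,\qquad \int\psi|\bar uR-f|\approx0.\tag{19}$$

Let $Q=K(\psi f)$. The Cauchy–Schwarz inequality gives $Q\le C\psi\sqrt{\bar u}$. Also $|Q'|\le C\psi/b$ and $|\bar u'|\le C/b$. Take $\tau=\delta^{1/4}$. Since $u(dr-R\,dy)=d\mu-\Phi\,dy$,
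$$\int Q\,(dr-R\,dy)=\int\frac Q{\bar u+\tau}(d\mu-\Phi\,dy)+\int Q\,\frac{\tau+\bar u-u}{\bar u+\tau}(dr-R\,dy).$$
The first term on the right is $O\{\delta/(b\tau^2)\}$, by (17). The second is $O\{\sqrt\tau+\ell\delta/(b\tau)\}$, by (19). Both are small.

By the symmetry of $K$, $\int Q\,dr=\int\psi fR$ and $\int Q=\int\psi f$. Using (19) once more, we obtain
$$D:=\int\psi\bar u(R-1)^2\approx\int\psi(f-\bar u)(R-1)\approx\int(Q-\psi\bar u)(R-1).\tag{20}$$

*Step 4: an upper bound for $D$.* Let $\omega(s)$ be the $L^2(\psi\,dy)$ norm of $\sqrt{f(\cdot+s)}-\sqrt{\bar u}$, and put $\mathcal E=\mathbb E\,\omega(S)^2$.

For $|t|,|s|\le b$, the $L^2(\psi\,dy)$ norm of $\sqrt{f(\cdot+t)}-\sqrt f$ is at most $C_*\{\omega(s+t)+\omega(s)\}$. Since $k_b\ge c/b$ on $[-2b,2b]$, averaging over $s$ bounds this norm by $C_*\sqrt{\mathcal E}$. There is also $s_0\in[-b,b]$ with $\omega(s_0)\le C_*\sqrt{\mathcal E}$. Moving from $s_0$ in steps of length at most $b$ gives, for every $s$,
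$$\omega(s)^2\le C_*(1+|s|/b)^2e^{\gamma|s|}\mathcal E.$$
Now
$$Q-\psi\bar u=\bar u(K\psi-\psi)+\int k_b(s)\{\psi(y+s)-\psi(y)\}\{f(y+s)-\bar u(y)\}\,ds.$$
Factor the last braces as a difference of squares, and note that $\int k_b(s)\{\sqrt{f(y+s)}+\sqrt{\bar u(y)}\}^2ds\le4\bar u(y)$. The Cauchy–Schwarz inequality and (18) give
$$\int\frac{(Q-\psi\bar u)^2}{\psi\bar u}\le C_*\gamma^3b^4+C_*\gamma^2\,\mathbb E\{S^2e^{2\gamma|S|}\omega(S)^2\}\le C_*\gamma^3b^4+C_*\gamma^2b^2\mathcal E.\tag{21}$$

To bound $\mathcal E$, let $H(t)=t\log t$. The inequality $H(t)-H(t_0)-H'(t_0)(t-t_0)\ge(\sqrt t-\sqrt{t_0})^2$, with $t_0=\bar u(y)$, yields
$$\mathcal E\le\int(K\psi-\psi)H(f)+\int\psi\{H(f)-H(\bar uR)\}+\int\psi\{H(\bar uR)-H(\bar u)\}.$$
The first term is at most $C_*\gamma b^2$. The second is small by (19), because $H$ is Hölder continuous on bounded sets. In the third,
$$|H(\bar uR)-H(\bar u)|=|(R-1)\bar u\log\bar u+\bar uR\log R|\le C_*\sqrt{\bar u}\,|R-1|,$$
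so that term is at most $C_*\sqrt{D/\gamma}$.

By (20), $D$ is at most the left side of (21) plus a small quantity. Up to small terms, therefore, $D\le C_*\gamma^3b^4+C_*\gamma^{3/2}b^2\sqrt D$. Hence
$$D\le C_*\gamma^3b^4+\text{a small quantity}.\tag{22}$$

*Step 5: a lower bound for $D$.* There is $c_*>0$, depending only on $f$ and $g$, such that
$$\int e^{-|y|}|f-\bar u|\ge c_*b^2\qquad(0<b\le1).\tag{23}$$
To see this, note that $f$ is not affine in $y$. So $\int f\chi''\ne0$ for some $\chi\in C_c^\infty$, and
$$b^{-2}\int\chi(\bar u-f)\to\tfrac12\mathbb EZ^2\int f\chi''\qquad(b\to0).$$
This proves (23) for $b$ near zero. For the other $b$, the left side of (23) is continuous in $b$. It is positive because $\int e^y\bar u=1+h\mathbb EZ^2/2\ne\int e^yf$.

Since $e^{-|y|}\le\psi$, (19) bounds the left side of (23) by $\sqrt{2MD}$ plus a small quantity. With (22), this gives $c_*^2b^4\le C_*\gamma^3b^4$ up to a small quantity. Fix $\gamma$ so that $C_*\gamma^3\le c_*^2/2$. Then $b^4$ is small, which completes the proof of Theorem 2. □

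### 5.4. Proof of Theorem 3

Theorem 2 gives $n^{-1}h^{-1/4}\le\Lambda\sqrt{\mathrm{ISE}/n}$. The variable $T_n$ is the same for all methods. So by Theorem 1 and Proposition 1, with probability tending to one,
$$|\mathrm{UCV}(\theta)-\mathrm{ISE}(\theta)-T_n|\le\Lambda\sqrt{\mathrm{ISE}(\theta)/n}\qquad\text{for all }\theta\in\Theta.$$
Put $L(\theta)=\|\widehat f_\theta-f\|$. By the definition of $\widehat\theta$,
$$L(\widehat\theta)^2-L(\theta)^2\le\Lambda n^{-1/2}\{L(\widehat\theta)+L(\theta)\}+1/n.$$
Theorem 2 also gives $\inf L\ge n^{(-1+\varepsilon)/2}$. Dividing by $L(\widehat\theta)+L(\theta)$ proves (i). Dividing (i) by $\inf L$ proves (ii), with a smaller $\varepsilon$. □

### 5.5. Proof of Corollary 1

By Theorem 3, it suffices to bound the ISE of the TS method at one bandwidth. Let $\bar u=\mathbb Eu$ and $\bar v=\mathbb Ev$. We have $\phi(y+s)\le e^{C|s|}\phi(y)$, and $Z$ has all moments. Taylor's formula therefore gives, uniformly in $y$,
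$$\bar u=\phi\Big\{1+\frac h2\,\mathbb EZ^2\,\frac{\phi''}\phi+O(h^2)\Big\},$$
and the same expansion for $\bar v$ with $h/a$. Let $F(u,v)=u^{1/(1-a)}v^{-a/(1-a)}$. The terms of order $h$ cancel in $F(\bar u,\bar v)$, so $\|F(\bar u,\bar v)-f\|^2=O(b^8)$.

With probability $1-O(1/n)$ no observation lies below $n^{-2}$. Discarding such observations changes $\bar u$ and $\bar v$ by $O(1/n)$ in norm. Also $\int K_{x,h}(t)^2dx\le C/(bt)$. Hence
$$\|u-\bar u\|^2+\|v-\bar v\|^2=O_P\Big(\frac{L_n}{nb}\Big),\qquad L_n=\int_{n^{-2}}^\infty\frac{f(x)}x\,dx.$$
The function $F$ is Lipschitz on the convex cone $0\le u\le a^{-1/2}v$. Thus $\mathrm{ISE}=O_P\{b^8+L_n/(nb)\}$, and we take $b=(L_n/n)^{1/9}$. Finally $L_n=O(\log n)$, and $L_n$ is bounded when $\mathbb E(1/X_1)<\infty$. □

## 6. Conclusion

For every bounded density on $(0,\infty)$, exact leave-one-out UCV selects an asymptotically optimal bandwidth in $(0,1]$ for the TS and JLN corrections of GBS kernel estimators. This holds for PE generators and for Student generators with $\nu>4$. The same criterion also chooses optimally among finitely many corrections and generators, including the option of not correcting.

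The results are asymptotic and do not describe very small samples. We have not optimized the logarithmic powers, and the exponent $\varepsilon$ may depend on $f$. Unbounded densities and dependent observations are not covered. Theorem 1 uses only A1–A3, so it is available for other nonlinear density estimators that satisfy them.
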